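\documentclass[12pt]{article}
\usepackage{a4,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\M}{\mathfrak{M}}
\newcommand{\X}{\mathfrak{X}}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}
\begin{center}
{\large\bf Exponential inequalities for canonical Von Mises' statistics\\
with bounded kernels, and the $\varphi$-mixing rates they require}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent Hoeffding-type inequalities are proved for the tails of canonical Von Mises' statistics of stationary $\varphi$-mixing observations. In orders one and two, they hold for every bounded measurable canonical kernel if $\sum_k\varphi(k)/(k\sqrt{\log(k+1)})<\infty$. Under the same condition, they hold in any order for canonical kernels that are absolutely convergent sums of tensor products of bounded functions of one or two variables. For arbitrary bounded canonical kernels of any order, they hold if $\varphi$ decays exponentially. Examples show that the first rate condition cannot be relaxed in any order and that, from order three on, the second cannot be replaced by any subexponential rate.

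\noindent{\it Keywords and phrases}: $\varphi$-mixing, canonical $U$- and $V$-statistics, bounded kernel, exponential inequality, optimal mixing rate.
\end{abstract}

\begin{center}
{\bf 1. Introduction. Preliminary results}
\end{center}

This paper concerns the tails of canonical $V$-statistics of $\varphi$-mixing observations. We ask how fast the mixing coefficient must decay for the Hoeffding-type inequality of the independent case to survive when the kernel is only known to be bounded. A logarithmic rate turns out to suffice in orders one and two, whereas no subexponential rate suffices in higher orders. The proofs use stopping times and martingale decompositions in place of an orthogonal expansion of the kernel.

Let $X_1,X_2,\dots$ be a stationary sequence in a measurable space $(\X,\mathcal A)$, with marginal distribution $F$. A {\it kernel of order $m$} is a bounded measurable function $f\colon\X^m\to\mathbb R$. We write $\|f\|_\infty=\sup|f|$.

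\begin{definition}
A kernel is {\it canonical} if $\int f(t_1,\dots,t_m)\,F(dt_k)=0$ for each $k\le m$ and all values of the remaining arguments.
\end{definition}

The $V$-statistic and, for $n\ge m$, the $U$-statistic with kernel $f$ are
\begin{align*}
V_n=V_n(f)&:=n^{-m/2}\sum_{1\le i_1,\dots,i_m\le n}f(X_{i_1},\dots,X_{i_m}),\\
U_n=U_n(f)&:=\Big(\frac{(n-m)!}{n!}\Big)^{1/2}\sum_{\substack{1\le i_1,\dots,i_m\le n\\ \text{pairwise distinct}}}f(X_{i_1},\dots,X_{i_m}).
\end{align*}
For independent observations and a canonical kernel,
\begin{equation}\label{iid}
\PP(|V_n|>x)\le 2\exp\big\{-c_m(x/\|f\|_\infty)^{2/m}\big\}.
\end{equation}
The case $m=1$ is due to Hoeffding, 1963. For general $m$, see Borisov, 1991, and Arcones and Gin\'e, 1993. Refinements are given in Gin\'e et al., 2000, and Adamczak, 2006.

Our starting point is the extension of (\ref{iid}) to $\varphi$-mixing sequences in Borisov and Volodko, 2009, 2015. Let $\X$ be a separable metric space, which we identify with the support of $F$. Let $e_0\equiv1,e_1,e_2,\dots$ be an orthonormal basis of $L_2(F)$ consisting of continuous functions bounded by $C_0$. Suppose that $f$ is continuous and canonical, with coefficients $f_{i_1,\dots,i_m}$ in the product basis, and that
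\begin{equation}\label{BVcond}
B(f):=C_0^m\sum_{i_1,\dots,i_m}|f_{i_1,\dots,i_m}|<\infty,\qquad
\Phi:=\sum_{k\ge0}\varphi(k)<\infty .
\end{equation}
The theorem of Borisov and Volodko, 2015, bounds $\PP(|V_n|>x)$ by an exponential with the exponent
\begin{equation}\label{BV}
-(16e\Phi)^{-1}(x/B(f))^{2/m}.
\end{equation}
Its proof expands $V_n$ in products of normed sums and applies a moment inequality of Dedecker and Prieur, 2005. Using the inequality of Peligrad et al., 2007, at this step, one can relax the second condition in (\ref{BVcond}) to $\sum_k\varphi(k)/\sqrt k<\infty$, with another constant. Borisov and Zhechev, 2019, apply the series method to $V$-processes.

The first condition in (\ref{BVcond}) is much stronger than boundedness. For $m=2$, it forces the integral operator with kernel $f$ to be of trace class. It therefore fails, in every basis, for $f(s,t)=h(s-t)$ on the circle with the uniform distribution, unless the Fourier series of $h$ converges absolutely.

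Later results restrict either the kernel or the process, or do not exploit degeneracy. Shen et al., 2020, assume geometric strong mixing together with conditions on the Fourier transform of the kernel, and their bounds contain powers of $\log n$. Han, 2018, allows any bounded kernel under an exponential mixing assumption, but his inequality is on the scale of nondegenerate statistics. Duchemin et al., 2023, treat bounded canonical kernels of order two for a class of uniformly ergodic Markov chains, again with logarithmic factors.

\begin{center}
{\bf 2. Main results for uniformly mixing observations}
\end{center}

Put $\M_s=\sigma(X_j,\ j\le s)$.

\begin{definition}
The {\it $\varphi$-mixing coefficients} of a sequence, stationary or not, are $\varphi(0)=1$ and, for $k\ge1$,
$$\varphi(k)=\sup_s\,\sup\big\{|\PP(B\,|\,A)-\PP(B)|:\ A\in\M_s,\ \PP(A)>0,\ B\in\sigma(X_j,\ j\ge s+k)\big\}.$$
\end{definition}

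We replace $B(f)$ by a smaller quantity. Consider all representations, valid at every point of $\X^m$, of the form
\begin{equation}\label{rep}
f(t_1,\dots,t_m)=\sum_{r\ge1}\ \prod_{I\in\mathcal P_r}f_{r,I}\big((t_a)_{a\in I}\big).
\end{equation}
Here each $\mathcal P_r$ is a partition of $\{1,\dots,m\}$ into sets of one or two elements, and the $f_{r,I}$ are bounded measurable functions. Let $\|f\|_*$ be the infimum of $\sum_r\prod_I\|f_{r,I}\|_\infty$ over these representations. Then
$$\|f\|_*=\|f\|_\infty\qquad\text{for every kernel of order }m\le2 .$$
Under the assumptions of Borisov and Volodko, 2015, the orthogonal series converges to $f$ everywhere, so that $\|f\|_*\le B(f)$ for every $m$.

Below, $c_m>0$ depends only on $m$, and the zero kernel is excluded.

\begin{theorem}\label{t1}
There is an absolute constant $\delta>0$ with the following property. Suppose that
\begin{equation}\label{rate}
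\sum_{k\ge1}\frac{\varphi(k)}{k\sqrt{\log(k+1)}}<\infty,
\end{equation}
and let $\tau$ be a natural number such that
\begin{equation}\label{tau1}
\sum_{k\ge1}\frac{\varphi(k\tau)}{k\sqrt{\log(k+1)}}\le\delta
\end{equation}
$($it exists by dominated convergence$)$. Then, for every canonical kernel of order $m$ with $\|f\|_*<\infty$, and all $n\ge1$, $x>0$,
\begin{equation}\label{main}
\PP(|V_n|>x)\le2\exp\big\{-c_m\tau^{-1}(x/\|f\|_*)^{2/m}\big\}.
\end{equation}
In particular, for $m\le2$ this holds for every bounded measurable canonical kernel, with $\|f\|_*=\|f\|_\infty$. For $m\le 2$ it also holds for $U_n$.
\end{theorem}

\begin{theorem}\label{t2}
Suppose that, for some natural $\tau$,
\begin{equation}\label{tau2}
\varphi(k\tau)\le e^{-k},\qquad k\ge1.
\end{equation}
Then, for every bounded measurable canonical kernel of any order $m$, and all $n\ge1$, $x>0$,
$$\PP(|V_n|>x)\le2\exp\big\{-c_m\tau^{-1}(x/\|f\|_\infty)^{2/m}\big\}.$$
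The same bound holds for $U_n$.
\end{theorem}

\begin{theorem}\label{t3}
Let $\psi\colon\mathbb N\to[0,1]$ be nonincreasing and tend to zero. Assume one of the following:

{\rm(a)} $m\ge1$ and $\sum_k\psi(k)/(k\sqrt{\log(k+1)})=\infty$;

{\rm(b)} $m\ge3$, $\limsup_k\psi(k)^{1/k}=1$, and $\psi(k)\ge\theta^k$ for some $\theta\in(0,1)$ and all $k$.

\noindent Then there are a stationary sequence in a separable metric space, with $\varphi(k)\le\psi(k)$ for all $k\ge1$, and a continuous canonical kernel of order $m$, with $\|f\|_\infty\le1$, for which no constants $C,c>0$ satisfy
\begin{equation}\label{fail}
\PP(|V_n|>x)\le C\exp\{-cx^{2/m}\}\qquad\text{for all } n\ge1,\ x>0.
\end{equation}
In case {\rm(a)}, the space has four points and $\|f\|_*=B(f)=1$.
\end{theorem}

\begin{remark}
If $\Phi<\infty$, then $\varphi(k)\le\Phi/k$, and (\ref{tau1}) holds with $\tau=\lceil2\Phi/\delta\rceil$. So Theorem~\ref{t1} recovers the exponent (\ref{BV}) up to a factor depending only on $m$. We do not claim the numerical value $(16e)^{-1}$. Some factor greater than one is needed in front of the exponential, as a single random sign shows.
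\end{remark}

\begin{remark}
Condition (\ref{rate}) holds if $\varphi(k)=O((\log k)^{-a})$ for some $a>1/2$, and Theorem~\ref{t3}(a) excludes $a=1/2$. Condition (\ref{tau2}) holds for some $\tau$ whenever $\varphi$ decays exponentially, in particular for every stationary uniformly ergodic Markov chain. Theorem~\ref{t3}(b) covers every rate with $\psi(k)^{1/k}\to1$. Consequently, under $\Phi<\infty$ alone, a bound of the form (\ref{BV}) with $\|f\|_\infty$ in place of $B(f)$ is valid exactly when $m\le2$.
\end{remark}

\begin{remark}
Theorem~\ref{t2}, and Theorem~\ref{t1} for $m\le2$, are proved without stationarity and for kernels that may depend on the summation indices; see (\ref{mom}).
\end{remark}

{\it Proof of Theorems \ref{t1} and \ref{t2}.}
The letters $C,c$ denote positive constants that may change from line to line and depend at most on $m$. Let $X_1,\dots,X_n$ have arbitrary distributions $F_1,\dots,F_n$. By a {\it canonical sum of order $m$} we mean
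$$T=\sum_{\ii\in\{1,\dots,n\}^m}f_{\ii}(X_{i_1},\dots,X_{i_m}),$$
where $|f_\ii|\le1$ and, for each $a$, the integral of $f_\ii$ in its $a$th argument with respect to $F_{i_a}$ vanishes identically. We derive both theorems from two statements proved afterwards.

\begin{proposition}\label{p1}
If the $X_i$ take finitely many values and $(\ref{tau1})$ holds with $\tau=1$, then $\|T\|_p\le C(np)^{m/2}$ for $m\le2$ and all $p\ge2$.
\end{proposition}

\begin{proposition}\label{p2}
If the $X_i$ take finitely many values and $(\ref{tau2})$ holds with $\tau=1$, then $\|T\|_p\le C(np)^{m/2}$ for every $m$ and all $p\ge2$.
\end{proposition}

First we remove the finiteness assumption. Let $\Pi$ be the operator that centers a kernel in each argument. It fixes canonical kernels and increases the supremum norm by a factor of at most $2^m$. For each $\ii$, consider the $2^m$ laws obtained from $(X_{i_1},\dots,X_{i_m})$ by replacing a subset of the coordinates with copies independent of each other and of the sequence. Approximate $f_\ii$, in $L_1$ of the sum of these laws, by a linear combination $\tilde f_\ii$ of indicators of measurable rectangles, with $|\tilde f_\ii|\le1$. Then $\Pi\tilde f_\ii-f_\ii=\Pi(\tilde f_\ii-f_\ii)$, evaluated at $(X_{i_1},\dots,X_{i_m})$, is small in $L_1$, and hence in $L_p$ by boundedness. All the kernels $\Pi\tilde f_\ii$ depend only on the cells of one finite partition of $\X$, and replacing $X_i$ by its cell does not increase $\varphi$. So both propositions extend to arbitrary spaces at the cost of a factor $2^m$.

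Next we pass to general $\tau$ and show that
\begin{equation}\label{mom}
\|T\|_p\le C(\tau np)^{m/2},\qquad p\ge2,
\end{equation}
under (\ref{tau1}) if $m\le2$, and under (\ref{tau2}) for all $m$. For $n<\tau$ this follows from $|T|\le n^m$. Otherwise, cut $\{1,\dots,n\}$ into blocks of length $\tau$ (the last may be shorter) and color them cyclically with the colors $0,\dots,m$. Each $\ii$ misses a color. Write $T=T_0+\dots+T_m$, where $T_q$ collects the $\ii$ whose least missing color is $q$. Deleting the blocks of color $q$ leaves at most $2n/\tau$ intervals of length at most $m\tau$, separated by gaps of length $\tau$. The vectors of observations on these intervals form a sequence whose $k$th mixing coefficient is at most $\varphi(k\tau)$, and $(m\tau)^{-m}T_q$ is a canonical sum for this sequence. This gives (\ref{mom}).

Now let (\ref{tau1}) hold and let $f$ be a canonical kernel of the form (\ref{rep}), with $\sum_r\prod_I\|f_{r,I}\|_\infty<\infty$. Applying $\Pi$ to (\ref{rep}), we get $V_n(f)=\sum_r\prod_IV_n(\Pi f_{r,I})$. As in Borisov and Volodko, 2015, we use H\"older's inequality. Bounding each factor in $L_{mp}$ by (\ref{mom}) yields $\|V_n\|_p\le C\|f\|_*(\tau p)^{m/2}$.

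Finally, suppose that $\|V\|_p\le(Ap)^{m/2}$ for all $p\ge2$, and put $p=x^{2/m}/(e^2A)$. Then $\PP(|V|>x)\le2e^{-p/3}$, by Markov's inequality if $p\ge2$ and trivially if $p<2$. This proves the claims about $V_n$. For $U_n$, use (\ref{mom}) with $f_\ii=0$ whenever two indices coincide, and note that $n!/(n-m)!\ge(n/m)^m$. \qed

\medskip
{\it Auxiliary estimates for sums.}
Until the end of the proof of Proposition~\ref{p1}, its hypotheses are in force and all constants are absolute. We take the probability space to be finite, without null points, and let $X_j$ be constant for integers $j\notin[1,n]$. Intervals consist of integers, and $s<J$ means that $J$ lies to the right of $s$. We write $\E_s$, $\PP_s$ for conditioning on $\M_s$, and
$$\|Y\|_{p,s}=\max_\omega\,(\E_s|Y|^p)^{1/p}.$$
If $Y$ is a function of $(X_j)_{j\ge s+k}$ with values in a real segment of length $L$, then $|\E_sY-\E Y|\le L\varphi(k)$.

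The letter $K$ always runs over $1,2,4,8,\dots$, and $g_K=\lfloor2^{K/8}\rfloor$. For $K\le8$ we have $\varphi(g_K)\le\varphi(1)\le\delta$. For $K\ge16$, the sum of $1/(k\sqrt{\log(k+1)})$ over $g_{K/2}<k\le g_K$ is at least $c\sqrt K$. Hence, if $\delta$ is small enough,
\begin{equation}\label{small}
\sum_K\sqrt K\,\varphi(g_K)\le C\delta\le1/10 .
\end{equation}
In particular, $\varphi(1)\le1/10$. One more restriction on $\delta$ is imposed in Lemma~\ref{l2}.

In the three lemmas, $\xi_j=h_j(X_j)$ with nonrandom functions $h_j$, $\E\xi_j=0$, $|\xi_j|\le M$, and $S(J)=\sum_{j\in J}\xi_j$. Taking maxima over subintervals, put
$$a(J)=\max_{(s,t]\subset J}\ \max_\omega|\E_sS(s,t]|,\qquad b(J)=M+\max_{J'\subset J}\E|S(J')|.$$
Part (i) of the first lemma is the Ottaviani-type argument for $\varphi$-mixing sequences; cf.\ Peligrad, 1985. The point of (ii) is that $\varphi$ enters in the first power, with no logarithm.

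\begin{lemma}\label{l1}
Let $g$ be a natural number.

{\rm(i)} If $s<J'\subset J$ and $p\ge1$, then $\|S(J')\|_{p,s}\le Cp\,b(J)$.

{\rm(ii)} $a(J)\le2gM+84\varphi(g)b(J)$.

{\rm(iii)} Let $J$ be divided into consecutive intervals $J_1,\dots,J_r$, and let $\|S(J')\|_2\le\beta_k$ for all intervals $J'\subset J_k$. If $\sqrt r\,\varphi(g)\le1$, then
$$a(J)\le C\big(rgM+\varphi(g)\beta\big),\qquad\beta:=(\beta_1^2+\dots+\beta_r^2)^{1/2}.$$
\end{lemma}

\begin{proof}
Write $a=a(J)$, $b=b(J)$.

(i) For $(s,t]\subset J$, let $\sigma$ be the first $u\in(s,t]$ with $|S(s,u]|>20b$, and let $\sigma=\infty$ if there is none. By Markov's inequality, $\PP_u(|S(u,t]|\le10b)\ge9/10-\varphi(1)\ge4/5$. Hence
$$\tfrac45\,\PP(\sigma\le t)\le\PP(|S(s,t]|>10b)\le\tfrac1{10},$$
and so $\PP_s(\sigma\le t)\le1/8+\varphi(1)\le1/4$. Also $|S(s,\sigma\wedge t]|\le21b$. Restarting at $\sigma$ and iterating, we obtain $\PP_s(|S(s,t]|>21kb)\le4^{-k}$ for all natural $k$. This implies (i).

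(ii) Let $(s,t]\subset J$ and $s'=s+g$. If $t\le s'$, then $|S(s,t]|\le gM$. Otherwise, let $\sigma$ be the above stopping time for the interval $(s',t]$, and put $Y=S(s',\sigma\wedge t]$, $Y'=S(\sigma\wedge t,t]$. Conditioning at time $\sigma$ gives $|\E_{s'}Y'|\le a/4$. Thus $|\E_sY'|\le a/4$ and $|\E Y|=|\E Y'|\le a/4$. The variable $Y$ depends only on $(X_j)_{j>s'}$ and $|Y|\le21b$, so $|\E_sY-\E Y|\le42b\varphi(g)$. Therefore $a\le gM+42b\varphi(g)+a/2$.

(iii) By (ii), $a(J_k)\le86gM+84\varphi(g)\beta_k$. Let $J'\subset J$. Subtracting from each $S(J'\cap J_k)$ its conditional expectation given the observations preceding $J_k$, we get orthogonal variables with norms at most $\beta_k$. Hence
$$b\le M+\beta+\sum_ka(J_k)\le87rgM+\beta+84\sqrt r\,\varphi(g)\beta\le87rgM+85\beta.$$
Now apply (ii) to $J$.
\end{proof}

For $k\ge1$, put $J_k(t)=(t+2^k,t+2^{k+1}]$. The next proof starts from a dyadic martingale decomposition of the kind used in Peligrad and Utev, 2005, and Peligrad et al., 2007. We average it over all shifts of the dyadic grid, which lets us treat $K$ scales at a cost of $\sqrt K$.

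\begin{lemma}\label{l2}
If $\delta$ is small enough, then $\|S(J)\|_{p,s}\le CM\sqrt{p|J|}$ for $s<J$ and $p\ge2$.
\end{lemma}

\begin{proof}
We use the following standard fact. If $d_i$ are martingale differences with $|d_i|\le\Delta$, then, for every $v>0$,
\begin{equation}\label{mart}
\Big\|\Big(\big|\textstyle\sum d_i\big|-v^{-1}\sum d_i^2\Big)_+\Big\|_p\le Cp(v+\Delta).
\end{equation}
Indeed, $e^{x-x^2}\le1+x$ for $|x|\le1/2$, so $\E\exp\{\pm\lambda\sum d_i-\lambda^2\sum d_i^2\}\le1$ for $\lambda=(v+2\Delta)^{-1}$.

Let $M=1$ and $D=\max_{J'}|J'|^{-1/2}\|S(J')\|_2\le\sqrt n$, the maximum being taken over all nonempty intervals. It suffices to prove, for $J=(s,s+N]$, that
\begin{equation}\label{boot}
\|S(J)\|_{p,s}\le C(1+\delta D)\sqrt{pN},
\end{equation}
with $C$ independent of $\delta$. Indeed, the case $p=2$ then gives $D\le C(1+\delta D)$, and $D\le2C$ once $C\delta\le1/2$.

Inequality (\ref{boot}) is trivial for $N\le2p$, so let $N>2p$. Set $\xi_j=0$ outside $J$. In this proof only, interpret $\E_t$ and $\M_t$ as $\E_s$ and $\M_s$ when $t<s$. Define
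$$y_{k,t}=\E_tS(J_k(t)),\qquad A_k=2^{-k}\sum_{t\in\mathbb Z}y_{k,t}.$$
Fix $t$, $K$ and a unit vector $(z_k)_{K\le k\le2K}$. Apply Lemma~\ref{l1}(iii) to the variables $z_k2^{-k/2}\xi_j$, $j\in J_k(t)\cap J$, with $g=g_K$, $M=2^{-K/2}$, $\beta_k=D|z_k|$. This is allowed by (\ref{small}). Taking the supremum over $z$, we obtain, at every point of the probability space,
\begin{equation}\label{square}
\sum_{k=K}^{2K}2^{-k}y_{k,t}^2\le\varepsilon_K^2,\qquad\varepsilon_K:=C\big(2^{-K/4}+D\varphi(g_K)\big).
\end{equation}
By (\ref{small}), $\Lambda:=\sum_K\sqrt K\varepsilon_K\le C(1+\delta D)$. Note also that $|y_{k,t}|\le\Lambda2^{k/2}$.

Choose $k^*\ge1$ with $2^{k^*}\le N/p<2^{k^*+1}$. For $k\le k^*$, we have $y_{k,t}=0$ unless $|t-s|<N$. Hence $|A_{k^*}|\le C\Lambda\sqrt{pN}$. At the other end,
$$S(J)-A_1=\frac12\sum_{r=3}^4\sum_{j\in J}(\xi_j-\E_{j-r}\xi_j).$$
Splitting the inner sum according to $j\bmod r$ and using Azuma's inequality, we get $\|S(J)-A_1\|_{p,s}\le C\sqrt{pN}$.

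For the intermediate scales, put $l=2^k$ and $d_{k,t}=y_{k,t+l}+y_{k,t+2l}-y_{k+1,t}$. The interval $J_{k+1}(t)$ is the disjoint union of $J_k(t+l)$ and $J_k(t+2l)$. Thus $\E_td_{k,t}=0$, while $d_{k,t}$ is $\M_{t+2l}$-measurable and bounded by $4\Lambda2^{k/2}$. It follows that
$$A_k-A_{k+1}=2^{-k-1}\sum_td_{k,t}$$
is the average of $2l$ martingales, one for each residue of $t$ modulo $2l$. For $K\le k<2K$, apply (\ref{mart}) to each of them, conditionally on $\M_s$, with $v=v_K:=\varepsilon_K\sqrt{N/(pK)}$. This gives
$$|A_k-A_{k+1}|\le v_K^{-1}2^{-k-1}\sum_td_{k,t}^2+\zeta_k,\qquad\|\zeta_k\|_{p,s}\le Cp(v_K+\Lambda2^{k/2}).$$
By (\ref{square}), the sum of $2^{-k-1}\sum_td_{k,t}^2$ over $K\le k<\min(2K,k^*)$ is at most $CN\varepsilon_K^2$. Consequently,
$$\|A_1-A_{k^*}\|_{p,s}\le C\sum_K\Big(\frac{N\varepsilon_K^2}{v_K}+pKv_K\Big)+Cp\Lambda2^{k^*/2}\le C\Lambda\sqrt{pN},$$
and (\ref{boot}) follows.
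\end{proof}

From now on, $\delta$ is fixed.

\begin{lemma}\label{l3}
If $s<J'\subset J$ and $p\ge1$, then
$$\|S(J')\|_{p,s}\le Cp\Big\{M+\Big(|J|\sum_{j\in J}\E\xi_j^4\Big)^{1/4}\Big\}.$$
\end{lemma}

\begin{proof}
Write $w=\sum_{j\in J}\E|\xi_j|$. Let $D$ now be the least constant such that $\E|S(J)|\le D\sqrt{Mw}$ for all sequences of length at most $n$ that satisfy the hypotheses of Proposition~\ref{p1}, and all admissible $h_j$, $M$, $J$. Since $\E|S(J)|\le w\le nM$, we have $D\le\sqrt n$. We claim that
\begin{equation}\label{four}
\E|S(J)|\le CD\Big(|J|\sum_{j\in J}\E\xi_j^4\Big)^{1/4}.
\end{equation}
By homogeneity, let $\sum_J\E\xi_j^4=|J|$. Split $\xi_j$ into the parts where $|\xi_j|\le1$ (part $0$) and where $2^{r-1}<|\xi_j|\le2^r$ (part $r\ge1$), and center each part. For part $r\ge0$ one may take $M=2^{r+1}$, and $w\le2\cdot8^{1-r}|J|$. Summing the bounds $D\sqrt{Mw}$ over $r$ proves (\ref{four}).

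In view of Lemma~\ref{l1}(i), it remains to show that $D\le C$. Let $M=1$. If $w\le1$, then $\E|S(J)|\le\sqrt w$. If $w>1$, divide $J$ into consecutive blocks, closing a block as soon as its sum of $\E|\xi_j|$ reaches $1$. There are $N\le2w$ blocks, and on each of them this sum is at most $2$. By Lemma~\ref{l1}(i), the block sums $\zeta_i$ satisfy $\|\zeta_i\|_8\le C$. Their mixing coefficients do not exceed $\varphi$. For $u\ge1$, apply Lemma~\ref{l2} to the centered versions of $\zeta_i\ind\{|\zeta_i|\le u\}$, and (\ref{four}) to the centered versions of $\zeta_i\ind\{|\zeta_i|>u\}$, whose fourth moments are at most $Cu^{-4}$. We get $\E|S(J)|\le C(u+D/u)\sqrt N$. Hence $D\le C(u+D/u)$, and the choice $u=2C$ bounds $D$.
\end{proof}

{\it Proof of Proposition \ref{p1}.}
The case $m=1$ is Lemma~\ref{l2}. For $m=2$, the diagonal contributes at most $n$. By symmetry, it is enough to show that $\|Q\|_p\le Cnp$ for $Q=\sum_{i<j}f_{ij}(X_i,X_j)$. Put $f_{ij}=0$ if an index lies outside $[1,n]$. For $1\le t\le n$ and $j>t$, define the $\M_t$-measurable random function
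$$h_{t,j}(y)=\sum_{i:\ 0\le t-i<j-t}\frac{f_{ij}(X_i,y)}{\lceil(j-i)/2\rceil}.$$
A pair $i<j$ occurs for exactly $\lceil(j-i)/2\rceil$ values of $t$, so $Q=\sum_t\sum_{j>t}h_{t,j}(X_j)$. The sum defining $h_{t,j}$ has $j-t$ terms, each bounded by $2/(j-t)$. Thus $|h_{t,j}|\le2$ and $\int h_{t,j}\,dF_j=0$. By Lemma~\ref{l2}, for each fixed $y$,
\begin{equation}\label{h}
\|h_{t,j}(y)\|_{p,\,t-2^{k+1}}\le C\sqrt p\;2^{-k/2},\qquad j\in J_k(t),\quad p\ge2.
\end{equation}
Put $Z_{k,t}=\sum_{j\in J_k(t)}h_{t,j}(X_j)$. Up to the terms with $j-t\le2$, whose total is at most $4n$ in absolute value, $Q$ equals $Q_1+Q_2$, where
$$Q_1=\sum_{k\ge1}\sum_{t=1}^n(Z_{k,t}-\E_tZ_{k,t}),\qquad Q_2=\sum_{t=1}^n\sum_{k\ge1}\E_tZ_{k,t}.$$

On each atom of $\M_t$, the $h_{t,j}$ coincide with nonrandom functions. We apply the lemmas to these functions with $s=t$ and use the conclusion on that atom. The unconditional moments in the lemmas then become integrals with respect to $F_j$. Given a level $u$, we write $h_{t,j}=h'_{t,j}+h''_{t,j}$, where the summands are $h_{t,j}\ind\{|h_{t,j}|\le u\}$ and $h_{t,j}\ind\{|h_{t,j}|>u\}$, each centered with respect to $F_j$.

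{\it The sum $Q_1$.} Only $l=2^k<n$ matters. Let $x\ge2$, $u=\sqrt{x/l}$, and
$$W=l\sum_{j\in J_k(t)}\int h_{t,j}^4\ind\{|h_{t,j}|>u\}\,dF_j .$$
By (\ref{h}), $\sqrt l\,h_{t,j}(y)$ has sub-Gaussian tails given $\M_{t-2l}$, whence $\E_{t-2l}W\le Ce^{-cx}$. On the event $\{W\le1\}\in\M_t$, Lemma~\ref{l2} for $h'$ and Lemma~\ref{l3} for $h''$ give $(\E_t|Z_{k,t}|^x)^{1/x}\le Cx$. Therefore
$$\PP_{t-2l}(|Z_{k,t}|>Cx)\le e^{-x}+Ce^{-cx},\qquad x\ge2.$$
It follows that the $\M_{t+2l}$-measurable variable $d_t=Z_{k,t}-\E_tZ_{k,t}$ satisfies $\E_{t-2l}d_t=0$ and $\|d_t\|_{p,\,t-2l}\le Cp$ for all $p\ge2$. Hence $\E_{t-2l}e^{\lambda d_t}\le e^{C\lambda^2}$ for $|\lambda|\le c$. A residue class modulo $4l$ contains at most $2n/l$ values of $t$. Conditioning successively, with $\lambda=\pm c\sqrt{l/n}$, we see that the sum of $d_t$ over one class has $L_p$-norm at most $Cp\sqrt{n/l}$. Summing over the classes and then over $k$,
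$$\|Q_1\|_p\le Cp\sum_{k:\,2^k<n}\sqrt{n2^k}\le Cnp.$$

{\it The sum $Q_2$.} Fix $t$ and $K$, let $k$ range over $K\le k<2K$, and put $Y=\sum_k\E_tZ_{k,t}$. By (\ref{small}), it suffices to prove that
\begin{equation}\label{Y}
\|Y\|_p\le Cp\big(K2^{-K/8}+\sqrt K\,\varphi(g_K)\big).
\end{equation}
Let $J=\bigcup_kJ_k(t)$, $u=2^{-K/4}$, and
$$\rho_k=\Big(2^k\sum_{j\in J_k(t)}\int h_{t,j}^4\,dF_j\Big)^{1/4},\quad R=\Big(\sum_k(1+\rho_k)^2\Big)^{1/2},\quad\nu=\sum_{j\in J}F_j(|h_{t,j}|>u).$$
We have $\nu\le2^{2K}\sum_J\int h_{t,j}^8\,dF_j$. So (\ref{h}) and Minkowski's inequality give $\|\rho_k^4\|_p\le Cp^2$ and $\|\nu\|_p\le Cp^42^{-K}$. In particular,
\begin{equation}\label{R}
\|R\|_{2p}\le C\sqrt{pK},\qquad\|\nu^{1/8}\|_{2p}\le C\sqrt p\;2^{-K/8}.
\end{equation}
Lemma~\ref{l3} with $p=1$ yields $|Y|\le C\sum_k(1+\rho_k)\le C\sqrt KR$. We use this bound when $\nu>1$.

Consider now an atom of $\M_t$ on which $\nu\le1$. Apply Lemma~\ref{l1}(iii) to $h'$, with $M=2u$, $g=g_K$ and, by Lemma~\ref{l3}, $\beta_k=C(1+\rho_k)$. This gives
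$$\Big|\E_t\sum_{j\in J}h'_{t,j}(X_j)\Big|\le C\big(K2^{-K/8}+\varphi(g_K)R\big).$$
With the functions $h_{t,j}$ still frozen, let $H$ be the number of $j\in J$ such that $|h_{t,j}(X_j)|>u$. Then $\E H=\nu$ and $|\sum_Jh''_{t,j}(X_j)|\le2(H+\nu)$. Since $t+g_K<J$, we have $\PP_t(H\ge1)\le\nu+\varphi(g_K)$. For the centered indicators of these exceedances, $b(J)\le1+2\nu\le3$. So, by Lemma~\ref{l1}(i), the conditional expected number of exceedances after the first one is at most $C$. Hence $\E_tH\le C(\nu+\varphi(g_K))$.

As $R\ge1$, in both cases
$$|Y|\le C\big(K2^{-K/8}+\varphi(g_K)R+\nu^{1/8}\sqrt K\,R\big).$$
Now (\ref{Y}) follows from (\ref{R}) and the Cauchy--Schwarz inequality. \qed

\medskip
{\it Proof of Proposition \ref{p2}.}
We need Theorem~2.1 of Rio, 2009: martingale differences $\Delta_k\in L_p$, $p\ge2$, satisfy
\begin{equation}\label{rio}
\Big\|\sum_k\Delta_k\Big\|_p^2\le(p-1)\sum_k\|\Delta_k\|_p^2 .
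\end{equation}
We also use two immediate consequences of the definition of $\varphi$.

(A) If three successive groups of observations are at distances at least $l$ from one another, then their joint law and the product of their laws differ by at most $2\varphi(l)$ on every event.

(B) If two disjoint stretches of the sequence are made independent and concatenated, the mixing coefficients of the new sequence do not exceed $\varphi$.

We argue by induction on $m$, for all sequences satisfying the hypotheses at once. A sum of order $0$ is a constant bounded by $1$. Since $|T|\le n^m$, we may assume that $p\le n$.

{\it Step 1.} Suppose that every $\ii$ with $f_\ii\not\equiv0$ has an entry equal to a given $j$. We show that then
\begin{equation}\label{pin}
\|T\|_p\le C(np)^{(m-1)/2}.
\end{equation}
Let $l=\lceil m\sqrt{np}\,\rceil$. At most $m-1$ entries of such an $\ii$ differ from $j$. So there is a least $q\in\{0,\dots,m-1\}$ for which no entry satisfies $ql<|i_a-j|\le(q+1)l$. Group these multi-indices according to $q$, the set $I=\{a:|i_a-j|\le ql\}$, and the values $(i_a)_{a\in I}$. Put $d=m-|I|\le m-1$. Since one of those values equals $j$, there are at most $Cl^{m-1-d}$ groups with a given $d$.

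The sum $G$ over one group satisfies $|G|\le n^d$. It depends only on the observations with $t<j-(q+1)l$, with $|t-j|\le ql$, and with $t>j+(q+1)l$. Make these three stretches independent and condition on the middle one. Then $G$ becomes a canonical sum of order $d$ in the two outer stretches, to which the induction hypothesis applies by (B). By (A), under the original law,
$$\E|G|^p\le\big(C(np)^{d/2}\big)^p+2\varphi(l)n^{dp}.$$
Moreover, $\varphi(l)^{1/p}\le e^{-m\sqrt{n/p}}\le(p/n)^{m/2}\le(p/n)^{d/2}$. Hence $\|G\|_p\le C(np)^{d/2}$, and summation over the groups gives (\ref{pin}).

{\it Step 2.} For a general $T$, write $T-\E T=\sum_{k=1}^n\Delta_k$, where $\Delta_k=(\E_k-\E_{k-1})T$. For $j\ge k$, let $T_{k,j}$ be the sum over those $\ii$ whose smallest entry in $[k,n]$ equals $j$. Then $\Delta_k=\sum_{j\ge k}(\E_k-\E_{k-1})T_{k,j}$.

Write $T_{k,j}=G(\xi,\eta)$ with $\xi=(X_t)_{t<k}$ and $\eta=(X_t)_{t\ge j}$. Let $\mu$ be the law of $\eta$, and $\mu_k$ its conditional law given $\M_k$. The variable $\int G(\xi,\cdot)\,d\mu$ is $\M_{k-1}$-measurable. The measure $|\mu_k-\mu|$ has mass at most $2\varphi(j-k)$ and is dominated by $\mu_k+\mu$. By H\"older's inequality,
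\begin{align*}
\|(\E_k-\E_{k-1})T_{k,j}\|_p&\le2\Big\|\int G(\xi,\cdot)\,d(\mu_k-\mu)\Big\|_p\\
&\le2\big(2\varphi(j-k)\big)^{1-1/p}\big(\|G(\xi,\eta)\|_p+\|G(\xi,\eta^*)\|_p\big),
\end{align*}
where $\eta^*$ is an independent copy of $\eta$. Both norms obey (\ref{pin}). For the second one, use (B) with the sequence cut between $k-1$ and $k$. Since $1-1/p\ge1/2$, summation over $j$ gives $\|\Delta_k\|_p\le C(np)^{(m-1)/2}$. By (\ref{rio}), $\|T-\E T\|_p\le C(np)^{m/2}$.

{\it Step 3.} If $m=1$, then $\E T=0$. For $m\ge2$ we use the counting argument of Yoshihara, 1976. Let $r(\ii)=\max_a\min_{b\ne a}|i_a-i_b|$. Since $f_\ii$ is canonical, (A) bounds the expectation of the corresponding term by $4\varphi(r(\ii))$ in absolute value. If $r(\ii)\le r$, the graph on $\{1,\dots,m\}$ that joins $a$ and $b$ when $|i_a-i_b|\le r$ has no isolated vertex, and so has at most $m/2$ components. There are thus at most $Cn^{m/2}(r+1)^m$ such $\ii$, and
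$$|\E T|\le Cn^{m/2}\sum_{r\ge0}(r+1)^me^{-r}\le Cn^{m/2}.$$
This completes the induction. \qed

\medskip
{\it Proof of Theorem \ref{t3}.}
In both examples, $\sigma_t$, $t\in\mathbb Z$, are independent symmetric signs.

(a) For $K=1,2,4,\dots$, put
$$\gamma_K=\psi(4^K)-\psi(16^K),\qquad\varepsilon_k=\frac{\gamma_K}{5\sqrt K}\quad(K\le k<2K).$$
The terms of the series in (a) with $4^K<k\le16^K$ sum to at most $C\sqrt K\psi(4^K)$. Also $\psi(4^K)=\sum_{K'\ge K}\gamma_{K'}$, so $\sum_K\sqrt K\psi(4^K)\le4\sum_K\sqrt K\gamma_K$. Hence $\sum_k\varepsilon_k=\infty$. With $\operatorname{sgn}0=0$, let
$$\mu_t=\sum_{k\ge1}\varepsilon_k2^{-k/2}\operatorname{sgn}\Sigma_{k,t},\qquad\Sigma_{k,t}=\sigma_{t-1}+\dots+\sigma_{t-2^k}.$$
Then $|\mu_t|\le1/2$. Given $(\sigma_t)$, let the $w_t$ be independent signs with means $\mu_t$. The sequence $X_t=(\sigma_t,w_t)$ is stationary, and $X_t$ is uniform on $\{-1,1\}^2$. Let $f$ be the product of the $w$-coordinates of its $m$ arguments. It is canonical, and $\|f\|_*=B(f)=1$ for the basis $1,\sigma,w,\sigma w$.

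The conditional law of $(X_t)_{t\ge g}$ given $(X_t)_{t\le0}$ depends only on $(\sigma_t)_{t\le0}$. Compare two such pasts, continued by the same $(\sigma_t)_{t>0}$. The corresponding means satisfy $|\mu_t-\mu_t'|\le2\sum_{k:\,2^k\ge t}\varepsilon_k2^{-k/2}$ for $t\ge1$. Since $\sum_{d\in\mathbb Z}2^{-|d|/2}<6$,
$$\sum_{t\ge g}(\mu_t-\mu_t')^2\le4\sum_{k,k':\ 2^k,\,2^{k'}\ge g}\varepsilon_k\varepsilon_{k'}2^{-|k-k'|/2}\le25\sum_{k:\,2^k\ge g}\varepsilon_k^2\le\sum_{K:\,4^K\ge g}\gamma_K^2\le\psi(g)^2.$$
The relative entropy between the laws of two signs with means $\mu,\mu'\in[-1/2,1/2]$ is at most their $\chi^2$-divergence, which is at most $\frac43(\mu-\mu')^2$. By Pinsker's inequality, the two conditional laws of $(w_t)_{t\ge g}$ differ by at most $\psi(g)$ on every event. Averaging over $(\sigma_t)_{t>0}$, we get $\varphi(g)\le\psi(g)$.

We have $\E(\sigma_i\operatorname{sgn}\Sigma_{k,t})\ge0$ for all $i$. If $2^k<t\le n$, the sum of these expectations over $1\le i\le n$ equals $\E|\Sigma_{k,t}|\ge c2^{k/2}$. Therefore
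$$\frac1n\,\E\Big(\sum_{t=1}^nw_t\sum_{i=1}^n\sigma_i\Big)\ge\frac c2\sum_{k:\,2^k\le n/2}\varepsilon_k\to\infty .$$
By the Cauchy--Schwarz inequality, $\E|V_n|^{2/m}=n^{-1}\E(\sum_{t=1}^nw_t)^2\to\infty$. This is incompatible with (\ref{fail}).

(b) In this example, an observation occasionally records a long stretch of the past, and the record is then repeated. Let $\lambda$ be the fair coin-tossing measure on $\{0,1\}^{\mathbb N}$, and let $\kappa=\theta^2/4$. Take variables $Y_t$, $\eta_t$, $L_t$, $t\in\mathbb Z$, independent of each other and of the signs. Here $Y_t$ has law $\lambda$, $\PP(\eta_t=1)=1-\PP(\eta_t=0)=\kappa$, and
$$\PP(L_t=l)=\frac{\psi(2l)}{4l^3},\qquad l\ge1,$$
with the remaining mass at $0$. If $\eta_t=0$, let $A_t$ be the set of sequences that agree in their first $L_t$ coordinates with one of $Y_{t-1},\dots,Y_{t-L_t}$; it is empty if $L_t=0$. If $\eta_t=1$, let $A_t=A_{t-1}$. The sequence $X_t=(Y_t,\sigma_t,A_t)$ is stationary. Its third coordinate ranges over the countable family of clopen sets, which we give the discrete topology. The kernel
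$$f\big((y_1,\sigma_1,A_1),\dots,(y_m,\sigma_m,A_m)\big)=\sigma_m\prod_{a<m}\big(\ind_{A_m}(y_a)-\lambda(A_m)\big)$$
is continuous, canonical and bounded by $1$.

Fix $k\ge1$. Let $\Omega_k$ be the event that $\eta_t=0$ for some $t\in[k/2,k]$ and $L_t<t$ for all $t\ge k/2$. Both this event and the values of $(X_t)_{t\ge k}$ on it are determined by the variables $(Y_t,\sigma_t,\eta_t,L_t)_{t>0}$, which are independent of $(X_t)_{t\le0}$. Hence
$$\varphi(k)\le1-\PP(\Omega_k)\le\kappa^{k/2}+\sum_{l\ge k/2}l\,\PP(L_0=l)\le\frac{\theta^k}2+\frac{\pi^2}{24}\,\psi(k)\le\psi(k).$$

Let $n=2l$ with $l\ge4$, fix $\alpha\in(0,1)$, and put $r=\lceil\alpha l\rceil$. We have
$$n^{m/2}V_n=\sum_{t=1}^n\sigma_tG_t^{m-1},\qquad G_t=\sum_{i=1}^n\big(\ind_{A_t}(Y_i)-\lambda(A_t)\big).$$
Consider the event
$$\eta_{l+1}=0,\quad L_{l+1}=l,\quad\eta_{l+2}=\dots=\eta_{l+r}=1,\quad\sigma_{l+1}=\dots=\sigma_{l+r}=1 .$$
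Its probability is at least $(\kappa/2)^r\psi(2l)/(4l^3)$. On it, for $l<t\le l+r$, the set $A_t$ contains $Y_1,\dots,Y_l$ and $\lambda(A_t)\le l2^{-l}\le1/4$, so $G_t\ge l/2$. Given this event, the sum over the other values of $t$ has a symmetric distribution. Therefore
$$\PP\big(V_{2l}>c\alpha l^{m/2}\big)\ge(\kappa/2)^r\,\frac{\psi(2l)}{8l^3}.$$
By monotonicity of $\psi$, we can let $l\to\infty$ along a sequence with $\psi(2l)^{1/l}\to1$. If (\ref{fail}) held, taking logarithms and dividing by $l$ would give $c'\alpha^{2/m}\le\alpha\log(2/\kappa)$, with $c'>0$ independent of $\alpha$. Since $m\ge3$, this is false for small $\alpha$. \qed

\begin{center}
{\bf References}
\end{center}
{\small\parindent=0pt\parskip=3pt

Adamczak, R., 2006. Moment inequalities for $U$-statistics. Ann. Probab. 34, 2288--2314.

Arcones, M.A., Gin\'e, E., 1993. Limit theorems for $U$-processes. Ann. Probab. 21, 1494--1542.

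Borisov, I.S., 1991. Approximation of distributions of von Mises statistics with multidimensional kernels. Siberian Math. J. 32, 554--566.

Borisov, I.S., Volodko, N.V., 2009. Exponential inequalities for the distributions of canonical $U$- and $V$-statistics of dependent observations. Siberian Adv. Math. 19, 1--12.

Borisov, I.S., Volodko, N.V., 2015. A note on exponential inequalities for the distribution tails of canonical von Mises' statistics of dependent observations. Statist. Probab. Lett. 96, 287--291; arXiv:0907.0058.

Borisov, I.S., Zhechev, V.A., 2019. Exponential inequalities for the distributions of $V$-processes based on dependent observations. Siberian Adv. Math. 29, 263--273.

Dedecker, J., Prieur, C., 2005. New dependence coefficients. Examples and applications to statistics. Probab. Theory Related Fields 132, 203--236.

Duchemin, Q., De Castro, Y., Lacour, C., 2023. Concentration inequality for $U$-statistics of order two for uniformly ergodic Markov chains. Bernoulli 29; arXiv:2011.11435.

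Gin\'e, E., Lata{\l}a, R., Zinn, J., 2000. Exponential and moment inequalities for $U$-statistics. In: High Dimensional Probability II. Birkh\"auser, Boston, 13--38.

Han, F., 2018. An exponential inequality for $U$-statistics under mixing conditions. J. Theoret. Probab. 31; arXiv:1609.06821.

Hoeffding, W., 1963. Probability inequalities for sums of bounded random variables. J. Amer. Statist. Assoc. 58, 13--30.

Peligrad, M., 1985. An invariance principle for $\varphi$-mixing sequences. Ann. Probab. 13, 1304--1313.

Peligrad, M., Utev, S., 2005. A new maximal inequality and invariance principle for stationary sequences. Ann. Probab. 33, 798--815.

Peligrad, M., Utev, S., Wu, W.B., 2007. A maximal $L_p$-inequality for stationary sequences and its applications. Proc. Amer. Math. Soc. 135, 541--550.

Rio, E., 2009. Moment inequalities for sums of dependent random variables under projective conditions. J. Theoret. Probab. 22, 146--163.

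Shen, Y., Han, F., Witten, D., 2020. Exponential inequalities for dependent $V$-statistics via random Fourier features. Electron. J. Probab. 25; arXiv:2001.01297.

Yoshihara, K., 1976. Limiting behavior of $U$-statistics for stationary, absolutely regular processes. Z. Wahrsch. Verw. Gebiete 35, 237--252.

}
\end{document}
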